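\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\title{Robust estimation with Lasso when outputs and part of the inputs are adversarially contaminated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

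\begin{abstract}
We study $s$-sparse regression in dimension $d$, with Gaussian inputs and noise, when $o=\eps n$ of $n$ observations are adversarially contaminated. For a small constant $\eps$, convex programs need about $s\log d$ observations if only outputs are changed, while known efficient methods need about $s^2$ if inputs are changed too. We treat the cases in between: the change of a contaminated input lies in a given set that is closed under permuting and shrinking coordinates. Under restricted eigenvalue bounds, we give polynomial-time estimators whose error depends on this set through an explicit functional. Up to logarithmic factors, each outlier may have $(o/\sqrt n)^{1/2}$ arbitrarily corrupted input entries at no cost in the rate if the covariance is known, and $(o/\sqrt n)^{1/4}$ if it is unknown.

For $o\ge\sqrt n$, $s$ polynomially smaller than $n$, and polynomially bounded $d\ge ns$, we prove lower bounds that match up to arbitrarily small powers of $n$. For identity covariance and errors polynomially below $\sqrt\eps$, they hold for all polynomial-time estimators under the planted clique conjecture. For larger errors up to a constant, and for unknown well-conditioned covariance, they are testing lower bounds against low-degree polynomials. A special case of the upper bound is an error of order $\eps\sqrt{\log(1/\eps)}$ from $\tilde O(s^4/\eps^2)$ observations with unknown covariance and unrestricted input contamination.
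\end{abstract}

\tableofcontents

\section{Introduction}

Let $(X_1^\circ,y_1^\circ),\dots,(X_n^\circ,y_n^\circ)\in\R^d\times\R$ be independent observations from the model
\begin{equation}\label{e:model}
y_i^\circ=\ip{X_i^\circ}{\beta^*}+\xi_i,\qquad X_i^\circ\sim\N(0,\Sigma),\qquad \xi_i\sim\N(0,\sigma^2),
\end{equation}
where $\xi_i$ is independent of $X_i^\circ$ and $\|\beta^*\|_0\le s$. An adversary inspects the whole sample and changes at most $o$ observations. We write $\eps=o/n$.

When only outputs are changed, \citet{NT} estimated $\beta^*$ by an extended Lasso, which is an $\ell_1$-penalized Huber regression. \citet{DT} and \citet{SFa} showed that its error is
\[
O\left(\sqrt{\frac{s\log d}{n}}+\eps\sqrt{\log n\log\frac1\eps}\right).
\]
The logarithmic factors were reduced by \citet{Tho} and then by \citet{SFb}, who obtained
\begin{equation}\label{e:output}
O\left(\sqrt{\frac{s\log(d/s)}{n}}+\eps\sqrt{\log\frac1\eps}\right).
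\end{equation}
Thus about $s\log d$ observations suffice, even for a constant fraction of outliers; see also \citet{KP}.

Contaminated inputs leave the statistical difficulty unchanged. A depth estimator in the style of \citet{Gao} still has error $O(\sqrt{s\log(ed/s)/n}+\eps)$, as we recall in Appendix~\ref{a:depth}. The computational difficulty does change. The methods of \citet{BDLS}, \citet{LSLC}, \citet{SFc} and \citet{LN} need $n\gtrsim s^2$, and the coordinatewise method of \citet{CCM} needs $\eps\lesssim1/\sqrt s$. \citet{BB} proved that the quadratic sample size is necessary under a partite version of the planted clique conjecture.

These two models are extremes. In the first, an outlier has no wrong input entry. In the second, all $d$ entries may be wrong. A damaged record often has only some wrong entries, at unknown positions, which is the motivation for cellwise contamination \citep{AVYZ}. We therefore ask how much input contamination is compatible with the rate \eqref{e:output} in polynomial time, and what the rate becomes beyond that point.

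Suppose that each outlier has an arbitrary output and at most $m$ arbitrary input entries. Let $\omega=o/\sqrt n\ge1$. Under restricted eigenvalue bounds, and as long as the result is below a small constant, we obtain in polynomial time the error
\begin{equation}\label{e:cells}
\sqrt{\frac sn}+\eps+\eps\min\left\{\frac{\sqrt m}{\omega^{1/(2p)}},\ \frac{\sqrt s}{\omega^{1/p}}\right\}
\end{equation}
in units of $\sigma$, up to logarithmic factors. Here $p=2$ if $\Sigma$ is known and $p=4$ if it is unknown. Hence about $\omega^{1/p}$ corrupted entries per outlier cost nothing. For constant $\eps$, this is $n^{1/4}$ or $n^{1/8}$ entries, with $n$ still of order $s\log d$. Formula \eqref{e:cells} is one case of a theorem that covers every set of input changes closed under permuting and shrinking coordinates.

We also prove lower bounds for every such set, when $d\ge ns$. For $\Sigma=I$, the planted clique conjecture implies that the last term of \eqref{e:cells} cannot be improved by a power of $n$ in the range where it exceeds $\eps$ and is at most $\sqrt\eps$. For the remaining range and for unknown $\Sigma$, we prove lower bounds against low-degree polynomials \citep{KWB}. These concern a restricted class of tests, so they are evidence of hardness for general algorithms and not a proof of it.

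The upper bound also improves on the best result that we know for unrestricted input contamination with unknown $\Sigma$. For Gaussian inputs, \citet{LN} obtained the error $O(\sigma\eps^{3/4})$ from $\tilde O(s^4/\eps^3)$ observations, allowing more general noise than we do. We obtain $O(\sigma\eps\sqrt{\log(1/\eps)})$ from $\tilde O(s^4/\eps^2)$ observations.

Several ingredients come from earlier work. Weighting the inputs before a robust regression is the approach of \citet{PJL}, \citet{SFc} and \citet{LN}. Our second-moment constraint is dual to the sparse PCA relaxation used by \citet{BDLS}. The Gaussian relation between second and fourth moments was exploited in sum-of-squares programs by \citet{KMZ}, and by \citet{DKKPP}, who estimated a sparse mean from $\tilde O(s^4/\eps^2)$ observations. Our reduction uses the Gaussianization of \citet{MW}, the cloning of \citet{BBH}, and a random mixing matrix modeled on the Bernoulli rotations of \citet{BB}. The low-degree instances use moment matching as in \citet{DKS17} and \citet{DKS19}.

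Section~\ref{s:main} states the results and outlines the proofs. Section~\ref{s:pre} collects properties of the clean sample. Section~\ref{s:weights} analyzes the weights, and Section~\ref{s:B} evaluates the effect of the outliers that survive them. The main theorem is proved in Section~\ref{s:proof} and the lower bounds in Section~\ref{s:lower}.

\section{Main theorem and outline of proof}\label{s:main}

The letters $C$ and $c$ denote positive numerical constants that may change from line to line. We write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|_2$, and $|u|_{(1)}\ge\dots\ge|u|_{(d)}$ for the sorted absolute entries of $u$.

\subsection{Contamination model and estimator}

\begin{definition}
A nonempty set $\U\subset\R^d$ is \emph{symmetric} if $u'\in\U$ whenever $u\in\U$ and $|u'|_{(j)}\le|u|_{(j)}$ for all $j$. A sample $(X_i,y_i)_{i\le n}$ is \emph{$(o,\U)$-contaminated} if there is a set $I_o$ of $o$ indices such that $(X_i,y_i)=(X_i^\circ,y_i^\circ)$ for $i\notin I_o$ and $X_i-X_i^\circ\in\U$ for $i\in I_o$. The set $I_o$ and all the changes may depend on the clean sample, on the parameters and on extra randomness. We write $I_u$ for the complement of $I_o$.
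\end{definition}

The outputs in $I_o$ are unrestricted. Since $0\in\U$, the definition includes samples with fewer than $o$ outliers. With $\omega=o/\sqrt n$, define
\begin{equation}\label{e:Gamma}
h(k)=\sup_{u\in\U}\frac1{\sqrt k}\sum_{j=1}^k\min\{|u|_{(j)},1\},\qquad
\Gamma_p=\max_{1\le k\le s}\min\left\{h(k),\ \frac{\sqrt k}{\omega^{1/p}}\right\}.
\end{equation}
The following table gives some examples for $\omega\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$\U$ & $h(k)$ & $\Gamma_p$\\
\hline
$\{0\}$ & $0$ & $0$\\
$\{\|u\|_0\le m\}$ or $\{\|u\|_1\le m\}$ & $\min\{k,m\}/\sqrt k$ & $\min\{\sqrt m\,\omega^{-1/(2p)},\sqrt s\,\omega^{-1/p}\}$\\
$\{\|u\|_2\le a\}$ & $\min\{a,\sqrt k\}$ & $\min\{a,\sqrt s\,\omega^{-1/p}\}$\\
$\{\|u\|_\infty\le a\}$ & $\sqrt k\min\{a,1\}$ & $\sqrt s\min\{a,\omega^{-1/p}\}$\\
$\R^d$ & $\sqrt k$ & $\sqrt s\,\omega^{-1/p}$\\
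\hline
\end{tabular}
\end{center}
In the second row, $m$ is a positive integer and the last entry is an upper bound. It is attained within a factor $\sqrt2$ at $k=\min\{s,\lfloor m\omega^{1/p}\rfloor\}$.

We call a form of degree $p$ in $v\in\R^d$ \emph{$b$-small} if it can be written as $\sum u_{j_1\dots j_p}v_{j_1}\cdots v_{j_p}$ with all $|u_{j_1\dots j_p}|\le b$. We write $f\preceq_b g$ if $g-f$ is a $b$-small form plus a sum of squares. This implies $f(v)\le g(v)+b\|v\|_1^p$ for all $v$. Such relations can be added and chained, and their subscripts then add.

For a confidence parameter $\delta$, put
\[
t=\log\frac d\delta,\qquad \ell=\log\frac{nd}\delta,\qquad \lambda=\sqrt{\frac tn},\qquad M=\sqrt{2\log\frac{2nd}\delta},\qquad b=C_0\lambda,
\]
where $C_0$ is the numerical constant in Proposition~\ref{p:clean}. The estimator has two steps. First, we find weights $w\in[0,1]^n$ such that $\sum_iw_i\ge n-o$, such that $w_i=0$ whenever $\|X_i\|_\infty>M$, and such that one of the following constraints holds:
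\begin{align}
\frac1n\sum_iw_i\ip{X_i}v^2&\preceq_b\|v\|_\Sigma^2,\tag{W1}\label{W1}\\
\frac1n\sum_iw_i\ip{X_i}v^4&\preceq_{2b}\frac{3+36\eps}{n^2}\sum_{i,j}W_{ij}\ip{X_i}v^2\ip{X_j}v^2,\tag{W2}\label{W2}\\
\frac1n\sum_iw_i\ip{X_i}v^2&\preceq_b\|v\|_2^2.\tag{W3}\label{W3}
\end{align}
In \eqref{W2}, the $W_{ij}$ are additional variables with $0\le W_{ij}\le\min\{w_i,w_j\}$. Each problem is a semidefinite program of size polynomial in $n$ and $d$; as usual, we ignore rounding errors. Only \eqref{W1} uses $\Sigma$. Second, we solve the linear program
\begin{equation}\label{e:est}
\hat\beta\in\argmin_{\beta\in\R^d}\mathcal L(\beta),\qquad
\mathcal L(\beta)=\frac1n\sum_{i=1}^nw_i|y_i-\ip{X_i}\beta|+\lambda_s\|\beta\|_1.
\end{equation}
This is a weighted extended Lasso in the limit where the Huber threshold tends to zero.

\subsection{Main theorem}

We use the following conditions.
\begin{itemize}
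\item[(c1)] $d\ge3$, $1\le s\le d$, $\delta\in(0,1/7]$, $1\le o\le n/12$ and $n\ge t^3$.
\item[(c2)] $\|v\|_\Sigma\ge\kappa\|v\|_2$ whenever $\|v\|_1\le4\sqrt s\|v\|_2$, where $\kappa>0$.
\item[(c3)] $\|v\|_\Sigma\le\|v\|_2$ for every $s$-sparse $v$.
\end{itemize}
Condition (c2) is the strong restricted eigenvalue condition of \citet{BLT}. Condition (c3) also fixes the scale of the inputs. Together they are stronger than the conditions on $\Sigma$ in \citet{SFa}, but they allow singular $\Sigma$. They hold if $\kappa^2I\preceq\Sigma\preceq I$.

\begin{theorem}\label{t:upper}
There are numerical constants $c,C,C_1$ with the following property. Assume (c1)--(c3), and let $\U$ be symmetric. Put
\[
R_p=\sqrt{\frac{s\log(d/\delta)}n}+\eps\sqrt{\log\frac1\eps}+\eps\,\Gamma_p\log\frac{nd}\delta .
\]
Choose the weights and $R$ in one of the following ways.
\begin{itemize}
\item[(a)] If $\Sigma$ is known, use \eqref{W1} and $R=R_2$.
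\item[(b)] If $\Sigma$ is unknown, use \eqref{W2} and $R=R_4$.
\item[(c)] If $\Sigma$ is unknown and $\Sigma\preceq I$, one may also use \eqref{W3} and $R=R_2+\sqrt\eps$.
\end{itemize}
Suppose that $R\le c\kappa$, and let $\lambda_s=C_1R/\sqrt s$. Then the following holds with probability at least $1-4\delta$. For every $(o,\U)$-contamination, the weights exist, and every resulting solution of \eqref{e:est} satisfies
\[
\|\hat\beta-\beta^*\|_2\le\frac{C\sigma R}{\kappa^2}.
\]
\end{theorem}

\begin{remark}
The estimator does not use $\sigma$, and it recovers $\beta^*$ exactly when $\sigma=0$. The set $\U$ enters only through $\lambda_s$.
\end{remark}

\begin{corollary}\label{c:free}
Under the assumptions of Theorem~\ref{t:upper}, the following statements hold with probability at least $1-4\delta$.
\begin{itemize}
\item[(i)] Let $p=2$ in case (a) and $p=4$ in case (b). If $\U=\{\|u\|_0\le m\}$ with $m\le\omega^{1/p}/\ell^2$, then
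\[
\|\hat\beta-\beta^*\|_2\le\frac{C\sigma}{\kappa^2}\left(\sqrt{\frac{s\log(d/\delta)}n}+\eps\sqrt{\log\frac1\eps}\right).
\]
\item[(ii)] In case (b), if $\U=\R^d$ and $n\ge s^4\ell^8/\eps^2$, then $\|\hat\beta-\beta^*\|_2\le C\sigma\kappa^{-2}\eps\sqrt{\log(1/\eps)}$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $h(k)\le m/\sqrt k$. A minimum is at most a geometric mean, so $\Gamma_p^2\le m\omega^{-1/p}\le\ell^{-2}$. In (ii), $\omega\ge s^2\ell^4$. Hence $\Gamma_4\le\sqrt s\,\omega^{-1/4}\le1/\ell$ and $st/n\le\eps^2$.
\end{proof}

\subsection{Lower bounds}

Fix $\gamma\in(0,1/2)$. Let $n\to\infty$, and let $d,s,o$ and a symmetric set $\U$ depend on $n$, subject to
\begin{equation}\label{e:regime}
\sqrt n\le o\le n/12,\qquad s\le n^{1-\gamma},\qquad ns\le d\le n^{1/\gamma}.
\end{equation}
We use two hardness assumptions. A test \emph{distinguishes} two distributions if both of its error probabilities are at most $1/3$ for all large $n$. Let $K=\lfloor n^{(1-\gamma)/2}\rfloor$.
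\begin{itemize}
\item[(PC)] No randomized polynomial-time test distinguishes the random graph $G(2n,1/2)$ from the same graph with a clique planted on $2K$ uniformly chosen vertices.
\item[(BPC)] If $k/\sqrt d\to0$, no such test distinguishes an $n\times d$ matrix of fair bits from the same matrix with a uniformly placed $K\times k$ submatrix set to one.
\end{itemize}
The first is the ordinary planted clique conjecture, as used by \citet{BR}. The second is its unbalanced bipartite form; see \citet{BB}. As is customary, reductions may use real arithmetic and draw Gaussian variables. We assume that $d,s,o$, the number $\tau$ below and a maximizer in \eqref{e:Gamma} are computable from $n$ in time polynomial in $n$. This is unnecessary if the conjectures are assumed for polynomial-size circuits.

\begin{theorem}\label{t:pc}
Assume \eqref{e:regime}, and let $1\le\tau\le n^{-\gamma}\Gamma_2$. Suppose that either
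\begin{itemize}
\item[(a)] (PC) holds and $\tau\le n^{-\gamma}\eps^{-1/2}$, or
\item[(b)] (BPC) holds and $\tau\le c\,\eps^{-1/2}$.
\end{itemize}
Then no randomized polynomial-time estimator satisfies
\[
\PP\left(\|\hat\beta-\beta^*\|_2\le\eps\tau/50\right)\ge0.9
\]
for all large $n$, all $s$-sparse $\beta^*$, all $\sigma\le1$ and all $(o,\U)$-contaminations of \eqref{e:model} with $\Sigma=I$.
\end{theorem}

Let $X$ be the $n\times d$ matrix of inputs and $Y$ the vector of outputs. Let $\PP_0$ be the law of a clean sample with $\Sigma=I$, $\beta^*=0$ and $\sigma=1$.

\begin{theorem}\label{t:ld}
Assume \eqref{e:regime}. Let $p\in\{2,4\}$ and $1\le\tau\le\min\{n^{-\gamma}\Gamma_p,\ \eps^{-2/p}\}$. For all large $n$, there is a finite mixture $\PP_1$ of distributions of $(X,Y)$ with the following properties.
\begin{itemize}
\item[(i)] Each component is within vanishing total variation distance of an $(o,\U)$-contaminated sample from \eqref{e:model} with $\|\beta^*\|_2\ge c\eps\tau$ and $\sigma\le1$. Here $\Sigma=I$ if $p=2$, and $\frac34I\preceq\Sigma\preceq I$ if $p=4$.
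\item[(ii)] If $f(X,Y)\in L^2(\PP_0)$ is a polynomial of degree at most $n^\gamma$ in $X$, with coefficients depending on $Y$, then
\[
|\E_1f-\E_0f|\le Cn^{-\gamma}\sqrt{\operatorname{Var}_0f}.
\]
\end{itemize}
\end{theorem}

By (i), an estimator with error below $c\eps\tau/2$ distinguishes $\PP_0$ from $\PP_1$. By (ii), no polynomial of degree $n^\gamma$ separates their means by a constant number of standard deviations.

We now compare the bounds. The terms $\sqrt{s/n}$ and $\eps$ are necessary for all estimators, already for $\U=\{0\}$ \citep{RWY,DGKPX}. The remaining term, up to logarithms and arbitrarily small powers of $n$, is
\[
\eps\Gamma_2\quad\text{for }\Sigma=I,\qquad\qquad
\eps\Gamma_2+\min\{\eps\Gamma_4,\sqrt\eps\}\quad\text{for unknown }\tfrac34I\preceq\Sigma\preceq I.
\]
Theorem~\ref{t:upper} attains it whenever $R\le c\kappa$, using the better of (b) and (c) for unknown $\Sigma$. Under \eqref{e:regime}, Theorem~\ref{t:ld} matches it throughout this range, and Theorem~\ref{t:pc}(a) matches it for $\Sigma=I$ and $\eps\Gamma_2\le\sqrt\eps$.

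For an example, fix a small $\eps$ and a small $\eta>0$. Let $\sigma\le1$, $d=n^2$, $n^{1/2+\eta}\le s\le n^{1-\eta}$ and $\U=\{\|u\|_0\le m\}$. For $\Sigma=I$ and $m\le n^{1/4-\eta}$, our error is $O(\eps\sqrt{\log(1/\eps)})$. For $m\ge n^{1/4+\eta}$, (BPC) with $\gamma=\eta/4$ rules out the error $c\sqrt\eps$ in polynomial time. For unknown $\Sigma$, the same jump occurs at $m=n^{1/8}$, with hardness in the sense of Theorem~\ref{t:ld}.

\subsection{Outline of the proof}

The loss in \eqref{e:est} is Lipschitz. Hence the outliers affect its increments only through the seminorm
\[
B(v)=\frac1n\sum_{i\in I_o}w_i|\ip{X_i}v|.
\]
Consider a unit vector $v$ spread evenly over $k$ coordinates. There are two limits on how far the outliers can move along $v$. After we discard inputs with very large entries, $\U$ permits a shift of about $h(k)$. On the other hand, a shift of size $\tau$ adds about $\eps\tau^p$ to the $p$th moment along $v$. The semidefinite program controls this moment to accuracy about $k^{p/2}/\sqrt n$, which forces $\tau\lesssim\sqrt k\,\omega^{-1/p}$.

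We split a general $v$ according to the sizes of its entries and apply the better limit to each part. This gives $\Gamma_p$. For $m$ corrupted entries, the moment constraint is used only on about $m\omega^{1/p}$ coordinates, however large $s$ is. This is why no condition $n\gtrsim s^2$ appears.

For the lower bounds, we take the $k$ that maximizes \eqref{e:Gamma}. A coupling shows that changes in $\U$ can produce an exact Gaussian shift of size nearly $h(k)$ along $v$. We use these shifts to cancel the dependence between inputs and outputs in all moments of the inputs of order less than $p$.

\section{Preliminary}\label{s:pre}

Let $L=\sqrt{\log(1/\eps)}\ge1$. For the clean sample, define
\begin{gather*}
F_p(v)=\frac1n\sum_{i=1}^n\ip{X_i^\circ}v^p,\qquad
Q_p(v)=\max_{\#J\le2o}\frac1n\sum_{i\in J}|\ip{X_i^\circ}v|^p,\\
D_i(v)=|\xi_i-\ip{X_i^\circ}v|-|\xi_i|,\qquad
\phi(x)=\sqrt{2/\pi}\left(\sqrt{\sigma^2+x^2}-\sigma\right).
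\end{gather*}
We have $\E D_i(v)=\phi(\|v\|_\Sigma)$.

\begin{proposition}\label{p:clean}
Assume (c1) and (c3), and fix $x>0$. There is a numerical constant $C_0$ such that, with $b=C_0\lambda$, the following statements hold with probability at least $1-4\delta$.
\begin{itemize}
\item[(i)] $\max_i\|X_i^\circ\|_\infty\le M$.
\item[(ii)] The forms $F_2-\|v\|_\Sigma^2$, $F_2^2-\|v\|_\Sigma^4$ and $F_4-3F_2^2$ are $b$-small.
\item[(iii)] For $p\in\{2,4\}$ and all $v$, we have $Q_p(v)\le C\left(\eps L^p\|v\|_\Sigma^p+t^{p/2}\|v\|_1^p/n\right)$.
\item[(iv)] $\sup_{\|v\|_1\le x}\left|n^{-1}\sum_iD_i(v)-\phi(\|v\|_\Sigma)\right|\le C\lambda x$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{a:clean}. Sections~\ref{s:weights}--\ref{s:proof} are deterministic arguments on this event. The value of $x$ is chosen in Section~\ref{s:proof}.

Let $\mathcal S$ be the set of $s$-sparse vectors with $\|v\|_2\le1$. By (c1), $t^{p/2}/n\le\lambda$ for $p\le4$. Also, $Q_1\le\sqrt{2\eps Q_2}$. Thus (iii) and (c3) give, for $v\in\mathcal S$,
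\begin{equation}\label{e:Q}
Q_p(v)\le C(\eps L^p+\lambda\|v\|_1^p)\quad(p=2,4),\qquad Q_1(v)\le C(\eps L+\lambda\sqrt s).
\end{equation}
For any feasible weights, the numbers $\bar w_i=1-w_i\mathbf 1\{i\in I_u\}$ lie in $[0,1]$ and sum to at most $2o$. Therefore
\begin{equation}\label{e:lost}
\frac1n\sum_{i=1}^n\bar w_i|\ip{X_i^\circ}v|^p\le Q_p(v).
\end{equation}

\section{Properties of the weights}\label{s:weights}

\begin{lemma}\label{l:feasible}
In each case of Theorem~\ref{t:upper}, the weights $w_i=\mathbf 1\{i\in I_u\}$ are feasible.
\end{lemma}

\begin{proof}
They sum to $n-o$, and they vanish when $\|X_i\|_\infty>M$ by Proposition~\ref{p:clean}(i). Write $F_p=F_p^u+F_p^o$, splitting the sum over the clean inputs into $I_u$ and $I_o$. We have $F_2^u\preceq_0F_2\preceq_b\|v\|_\Sigma^2$. This gives \eqref{W1}, and it gives \eqref{W3} when $\Sigma\preceq I$.

For \eqref{W2}, take $W_{ij}=w_iw_j$. Expanding the squares verifies the identity
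\[
3(F_2^u)^2+9\eps F_2^2-F_4^u=(3F_2^2-F_4)+\frac1n\sum_{i\in I_o}\left(\ip{X_i^\circ}v^2-3F_2\right)^2+3(F_2^o)^2 .
\]
Hence
\begin{equation}\label{e:sos}
F_4^u\preceq_b3(F_2^u)^2+9\eps F_2^2.
\end{equation}
Next,
\[
\eps F_4^o-(F_2^o)^2=\frac1{2n^2}\sum_{i,j\in I_o}\left(\ip{X_i^\circ}v^2-\ip{X_j^\circ}v^2\right)^2
\]
is a sum of squares. It follows that
\[
F_2^2\preceq_02(F_2^u)^2+2(F_2^o)^2\preceq_02(F_2^u)^2+2\eps F_4\preceq_{2\eps b}2(F_2^u)^2+6\eps F_2^2.
\]
Since $6\eps\le1/2$, we get $F_2^2\preceq_{4\eps b}4(F_2^u)^2$. Substituting this into \eqref{e:sos} and using $36\eps^2\le1$ gives $F_4^u\preceq_{2b}(3+36\eps)(F_2^u)^2$.
\end{proof}

\begin{proposition}\label{p:weights}
Let $w$ be feasible and $v\in\mathcal S$. With $p=2$ for \eqref{W1} and $p=4$ for \eqref{W2}, we have
\begin{equation}\label{e:Bmoment}
B(v)\le C\left(\eps L+\eps^{1-1/p}\lambda^{1/p}\|v\|_1\right).
\end{equation}
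For \eqref{W3}, the same bound holds with $p=2$ after adding $\sqrt\eps$ to the right-hand side.
\end{proposition}

\begin{proof}
Let $a_i=\ip{X_i}v^2$ and $f_p=n^{-1}\sum_{i\in I_o}w_ia_i^{p/2}$. By H\"older's inequality, $B(v)\le\eps^{1-1/p}f_p^{1/p}$. Constraint \eqref{W3} gives $f_2\le1+b\|v\|_1^2$, which proves the last statement. For the other two constraints, it suffices to show that
\begin{equation}\label{e:fp}
f_p\le C(\eps L^p+\lambda\|v\|_1^p).
\end{equation}
By \eqref{e:lost}, the left-hand side of the constraint is at least $f_p+F_p(v)-Q_p(v)$.

For \eqref{W1}, Proposition~\ref{p:clean}(ii) now gives $f_2\le Q_2(v)+2b\|v\|_1^2$. Then \eqref{e:fp} follows from \eqref{e:Q}.

For \eqref{W2}, we split the double sum into three parts. If $i,j\in I_u$, we use $W_{ij}\le1$. If exactly one index is in $I_o$, we bound $W_{ij}$ by the weight of that index. If $i,j\in I_o$, we use $W_{ij}a_ia_j\le(w_ia_i^2+w_ja_j^2)/2$. This yields
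\[
\frac1{n^2}\sum_{i,j}W_{ij}a_ia_j\le F_2^2+2f_2F_2+\eps f_4 .
\]
We also have $F_4\ge3F_2^2-b\|v\|_1^4$, $f_2\le\sqrt{\eps f_4}$ and $3+36\eps\le6$. Therefore
\[
f_4\le Q_4+36\eps F_2^2+12\sqrt{\eps f_4}\,F_2+6\eps f_4+3b\|v\|_1^4.
\]
Here $12\sqrt{\eps f_4}\,F_2\le f_4/4+144\eps F_2^2$ and $6\eps f_4\le f_4/2$. Thus
\[
f_4/4\le Q_4+180\eps F_2^2+3b\|v\|_1^4.
\]
Finally, $F_2^2\le1+b\|v\|_1^4$ by Proposition~\ref{p:clean}(ii) and (c3). Together with \eqref{e:Q}, this proves \eqref{e:fp}.
\end{proof}

\section{Evaluation of $B$}\label{s:B}

Applying Proposition~\ref{p:weights} to the whole vector $v$ would only give the rate for $\U=\R^d$. We now bring in the restriction on the inputs.

\begin{proposition}\label{p:B}
In each case of Theorem~\ref{t:upper}, for all feasible $w$ and all $v\in\R^d$,
\[
B(v)+Q_1(v)\le CR\left(\|v\|_2+\|v\|_1/\sqrt s\right).
\]
\end{proposition}

\begin{proof}
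First let $v\in\mathcal S$. For each power of two $k\le s$, let $v^{(k)}$ keep the entries of $v$ whose ranks in absolute value lie in $[k,2k)$. Then $v=\sum_kv^{(k)}$. Put $z_k=\sqrt k\,|v|_{(k)}$. The vector $v^{(k)}$ has at most $k$ nonzero entries, each of size at most $z_k/\sqrt k$. We have $z_1\le1$, and $z_k^2\le2\|v^{(k/2)}\|_2^2$ for $k\ge2$. Hence $\sum_kz_k^2\le3$ and
\begin{equation}\label{e:z}
\sum_kz_k\le\sqrt{3\log_2(2s)}\le C\sqrt\ell .
\end{equation}
Let $v'$ be the sum of the $v^{(k)}$ for which $\sqrt k\,\omega^{-1/p}\le h(k)$, and let $v''=v-v'$. Both vectors belong to $\mathcal S$.

Each block of $v'$ satisfies $\sqrt k\le\omega^{1/p}\Gamma_p$. By \eqref{e:z}, $\|v'\|_1\le C\sqrt\ell\,\omega^{1/p}\Gamma_p$. Since $\lambda\omega=\eps\sqrt t$, Proposition~\ref{p:weights} gives
\[
B(v')\le C\left(\eps L+\eps\,t^{1/(2p)}\sqrt\ell\,\Gamma_p\right)\le C(\eps L+\eps\Gamma_p\ell),
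\]
with an additional $\sqrt\eps$ in case (c).

Each block of $v''$ satisfies $h(k)\le\Gamma_p$. Let $i\in I_o$ have $w_i>0$, and put $u=X_i-X_i^\circ\in\U$. Then $\|u\|_\infty\le2M$, so $|u_j|\le2M\min\{|u_j|,1\}$ for all $j$. By the definition of $h$,
\[
|\ip u{v^{(k)}}|\le\frac{z_k}{\sqrt k}\cdot2M\sqrt k\,h(k)\le2Mz_k\Gamma_p .
\]
Summing over the blocks gives $|\ip u{v''}|\le C\ell\,\Gamma_p$. Thus $B(v'')\le Q_1(v'')+C\eps\Gamma_p\ell$. With \eqref{e:Q}, we conclude that $B+Q_1\le CR$ on $\mathcal S$.

For general $v$, split the sorted entries into consecutive blocks of size $s$. The $\ell_2$ norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. So the $\ell_2$ norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s$. The claim follows because $B+Q_1$ is a seminorm.
\end{proof}

\section{Proof of main theorem}\label{s:proof}

The weights exist by Lemma~\ref{l:feasible}. Define
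\[
G(v)=\mathcal L(\beta^*+v)-\mathcal L(\beta^*),\qquad N(v)=\max\left\{\|v\|_2,\ \frac{\|v\|_1}{4\sqrt s}\right\}.
\]
The function $G$ is convex and $G(0)=0$. If $G>0$ on $\{N(v)=\varrho\}$, then every minimizer of $G$ satisfies $N(v)<\varrho$. We look for such a deterministic radius $\varrho>0$, and we use Proposition~\ref{p:clean} with $x=4\sqrt s\,\varrho$.

Let $N(v)=\varrho$. The observations in $I_o$ contribute at least $-B(v)$ to $G(v)$. Since $|D_i(v)|\le|\ip{X_i^\circ}v|$, inequality \eqref{e:lost} shows that those in $I_u$ contribute
\[
\frac1n\sum_{i=1}^n(1-\bar w_i)D_i(v)\ge\frac1n\sum_{i=1}^nD_i(v)-Q_1(v).
\]
Sparsity gives $\|\beta^*+v\|_1-\|\beta^*\|_1\ge\|v\|_1-2\sqrt s\,\varrho$. By Propositions~\ref{p:clean}(iv) and~\ref{p:B}, there is a numerical constant $C_1$, independent of $\varrho$ and $\lambda_s$, such that
\begin{equation}\label{e:basic}
G(v)\ge\phi(\|v\|_\Sigma)-C_1R\varrho+\lambda_s\left(\|v\|_1-2\sqrt s\,\varrho\right).
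\end{equation}
We use this $C_1$ in $\lambda_s=C_1R/\sqrt s$. There are two cases.

\medskip
\noindent\emph{Case of $\|v\|_1=4\sqrt s\,\varrho$.} Since $\phi\ge0$, \eqref{e:basic} gives $G(v)\ge C_1R\varrho>0$.

\medskip
\noindent\emph{Case of $\|v\|_2=\varrho$ and $\|v\|_1\le4\sqrt s\,\varrho$.} Condition (c2) gives $\|v\|_\Sigma\ge\kappa\varrho$. For $z>0$,
\[
\phi(z)\ge\sqrt{\frac2\pi}\,\frac{z^2}{2\sigma+z}\ge\frac14\min\left\{\frac{z^2}\sigma,\ z\right\}.
\]
Hence
\[
G(v)\ge\varrho\left(\frac14\min\left\{\frac{\kappa^2\varrho}\sigma,\ \kappa\right\}-3C_1R\right).
\]
For $\sigma>0$, this is positive if $R\le\kappa/(13C_1)$ and $\varrho=13C_1\sigma R/\kappa^2$. This proves the theorem for $\sigma>0$.

For $\sigma=0$, the functions $D_i$ and $\phi$ are positively homogeneous. So Proposition~\ref{p:clean}(iv) holds for all $x$ at once. The argument then applies to every $\varrho>0$ and gives $\hat\beta=\beta^*$. \qed

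\section{Proofs of the lower bounds}\label{s:lower}

In this section $n$ is large, and ``with high probability'' means with probability tending to one. Let $k\le s$ attain the maximum in \eqref{e:Gamma}. The assumption $1\le\tau\le n^{-\gamma}\Gamma_p$ gives
\begin{equation}\label{e:k}
h(k)\ge n^\gamma\tau,\qquad k\ge n^{2\gamma}\tau^2\omega^{2/p}.
\end{equation}

\subsection{Gaussian shifts produced by changes in $\U$}

\begin{lemma}\label{l:one}
Let $0<a\le1$ and $|z|\le a$. There is a coupling of $G\sim\N(0,1/2)$ and $G'\sim\N(z,1/2)$ such that $|G'-G|\le a$ and $\PP(G'\ne G)\le C|z|/a$.
\end{lemma}

\begin{proof}
We may assume $z>0$. Let $f$ be the density of $G$. Divide $\R$ into the intervals $[ja,(j+1)a)$, and let $A$ be the set of $x$ such that $x$ and $x+z$ lie in the same interval. Outside $A$, we move $x$ to $x+z$. It remains to transport $f\mathbf 1_A$ to $(f\mathbf 1_A)(\cdot-z)$. These two densities give the same mass to each interval. We keep their minimum in place and move the rest within each interval.

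No point moves farther than $a$. The mass that moves is at most
\[
\int_{A^c}f+\|f\mathbf 1_A-(f\mathbf 1_A)(\cdot-z)\|_{L^1}\le3\int_{A^c}f+\|f-f(\cdot-z)\|_{L^1}.
\]
The last term is at most $Cz$. By unimodality, $\int_{A^c}f\le z\sup_x\sum_jf(x+ja)\le Cz/a$.
\end{proof}

\begin{lemma}\label{l:shift}
Let $z\in\R^d$ be $k$-sparse with $\|z\|_\infty\le h(k)/(\sqrt k\log^2n)$. Then $\N(0,I/2)$ and $\N(z,I/2)$ have a coupling whose difference lies in $\U$ with probability at least $1-n^{-2}$.
\end{lemma}

\begin{proof}
Choose $u\in\U$ such that the numbers $a_j=\min\{|u|_{(j)},1\}$ satisfy $\sum_{j\le k}a_j\ge\sqrt k\,h(k)/2$. Since $\sum_{j\le k}1/j\le\log(en)$, some $j\le k$ satisfies
\[
ja_j\ge\frac{\sqrt k\,h(k)}{2\log(en)}.
\]
By symmetry, $\U$ contains every $j$-sparse vector with entries bounded by $a_j$. From $j\le k$ we get $a_j\ge\|z\|_\infty$. From $a_j\le1$ and \eqref{e:k} we get $j\ge2\log n$.

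Apply Lemma~\ref{l:one} with $a=a_j$ independently in each coordinate. The expected number of changed coordinates is at most
\[
Ck\|z\|_\infty/a_j\le2Cj\log(en)/\log^2n\le j/e^2.
\]
By the Chernoff bound, more than $j$ coordinates change with probability at most $e^{-j}\le n^{-2}$.
\end{proof}

\begin{proposition}\label{p:realize}
Let $v=\mathbf 1_S/\sqrt{\#S}$ with $k/4\le\#S\le k$, and let $0<\mu\le\sqrt\alpha\le1/2$. Let $(y_i,T_i^\circ,T_i)_{i\le n}$ be i.i.d.\ triples such that
\[
y_i\sim\N(0,1),\qquad T_i^\circ\mid y_i\sim\N(\mu y_i,\tfrac12-\alpha),\qquad \PP(T_i\ne T_i^\circ)\le\eps/2.
\]
Suppose that $\max_i|T_i-T_i^\circ|\le\tau\log^2n$ with high probability. Given the triples, draw $X_i\sim\N(T_iv,I-vv^\top/2)$ independently. Then $(X_i,y_i)_{i\le n}$ is within vanishing total variation distance of an $(o,\U)$-contaminated sample from \eqref{e:model} with
\[
\Sigma=I-(\alpha-\mu^2)vv^\top,\qquad\beta^*=\frac{\mu v}{1-\alpha+\mu^2},\qquad\sigma\le1.
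\]
\end{proposition}

\begin{proof}
Given the triples, let $X_i^\circ\sim\N(T_i^\circ v,I-vv^\top/2)$. Then $(X_i^\circ,y_i)$ is jointly Gaussian, with $\operatorname{Cov}(X_i^\circ)=\Sigma$ and $\operatorname{Cov}(X_i^\circ,y_i)=\mu v$. So it follows \eqref{e:model} with $\beta^*=\Sigma^{-1}\mu v$ and $\sigma^2\le\operatorname{Var}(y_i)=1$.

We couple $X_i^\circ$ and $X_i$ as follows. Draw an independent $\eta_i\sim\N(0,(I-vv^\top)/2)$. Given $\eta_i$ and the triple, we need the laws $\N(T_i^\circ v+\eta_i,I/2)$ and $\N(T_iv+\eta_i,I/2)$. If $T_i=T_i^\circ$, take $X_i=X_i^\circ$. If $0<|T_i-T_i^\circ|\le\tau\log^2n$, the means differ by a $k$-sparse vector with entries at most $2\tau\log^2n/\sqrt k$. By \eqref{e:k}, we can use the coupling of Lemma~\ref{l:shift}. In the remaining case, use any coupling.

With high probability, at most $o$ inputs differ and all differences lie in $\U$. Given the clean sample, the adversary draws $(X_i)$ from its conditional law under this coupling. It changes nothing if the result is not allowed.
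\end{proof}

\subsection{Proof of Theorem~\ref{t:pc}}

We first treat case (a). We transform a graph on $2n$ vertices into a regression sample.

\medskip
\noindent\emph{Step 1: a Gaussian matrix.} Put
\[
g=\lceil k/K\rceil,\qquad\bar k=\frac k{2g},\qquad d_0=\lfloor n\bar k/K\rfloor.
\]
Then $\bar k\ge\min\{k,K\}/4$, $d_0\le n$ and $gd_0\le ns\le d$. Take the $n\times d_0$ adjacency matrix between the first $n$ vertices and the next $d_0$ vertices. If a clique is planted, let $J$ be its set of rows and $k_0$ its number of columns. Both counts are hypergeometric, and $\bar k\to\infty$ by \eqref{e:k}. Hence, with high probability,
\begin{equation}\label{e:counts}
K/2\le\#J\le2K,\qquad\bar k/2\le k_0\le2\bar k.
\end{equation}
In the planted case we condition on a clique satisfying \eqref{e:counts}.

Let $\nu=1/\log n$. Let $f_0$ and $f_\nu$ be the densities of $\N(0,1)$ and $\N(\nu,1)$ conditioned on $|x|\le3\sqrt{\log n}$. For large $n$, $f_\nu\le2f_0$. Replace each entry $1$ by a draw from $f_\nu$, and each entry $0$ by a draw from $2f_0-f_\nu$. A fair bit then becomes a draw from $f_0$. Removing the truncation costs $O(n^{-4})$ in total variation per entry, so we may ignore it.

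Next, append $g-1$ fresh standard Gaussian columns to each column. Multiply each resulting $n\times g$ block on the right by an orthogonal matrix whose first row has all entries $g^{-1/2}$. Add fresh Gaussian columns until there are $d$ columns. We obtain
\[
Z=G\quad\text{without a clique},\qquad Z=\nu\sqrt{k_0}\,\mathbf 1_Jv^\top+G\quad\text{with a clique}.
\]
Here $G$ has independent $\N(0,1)$ entries, $v=\mathbf 1_S/\sqrt{\#S}$, and $\#S=gk_0\in[k/4,k]$.

\medskip
\noindent\emph{Step 2: mixing the rows.} Draw $Y\sim\N(0,I_n)$ and an $n\times n$ matrix $A$ with independent Bernoulli entries of mean $\pi=\eps/(8K)$. Put
\[
H=\frac{\tau}{\nu\sqrt{\bar k}}\,\operatorname{diag}(Y)\left(\pi\mathbf 1\mathbf 1^\top-A\right).
\]
The matrix Bernstein inequality \citep{Tropp} gives $\|\pi\mathbf 1\mathbf 1^\top-A\|_{\rm op}\le C(\sqrt{n\pi\log n}+\log n)$ with high probability. We have $n\pi\ge n^{\gamma/2}/8$, and $\|Y\|_\infty\le2\sqrt{\log n}$ with high probability. Therefore, with high probability,
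\begin{equation}\label{e:H}
\|H\|_{\rm op}^2\le\frac{C\eps n\tau^2\log^4n}{K\bar k}.
\end{equation}
By \eqref{e:k} with $p=2$, we have $Kk\ge c\,\eps n\tau^2n^{3\gamma/2}$. By $\eps\tau^2\le n^{-2\gamma}$, we have $K^2\ge c\,\eps n\tau^2n^\gamma$. So the right-hand side of \eqref{e:H} tends to zero.

If $\|H\|_{\rm op}\le1$, we draw a fresh standard Gaussian matrix $G'$ and output $Y$ together with
\[
X=HZ+(I-HH^\top)^{1/2}G'.
\]
Otherwise we output an arbitrary sample. This event has vanishing probability, so we may ignore it. Given $(Y,A)$, the noise $HG+(I-HH^\top)^{1/2}G'$ has independent $\N(0,1)$ entries. Without a clique, the output therefore has law $\PP_0$.

\medskip
\noindent\emph{Step 3: the planted case.} Given $(Y,A)$, the rows are independent with $X_i\sim\N(V_iv,I)$, where
\[
V_i=\mu y_i-\tau_1y_iN_i,\qquad N_i=\sum_{j\in J}A_{ij},\qquad\tau_1=\tau\sqrt{k_0/\bar k},\qquad\mu=\tau_1\pi\,\#J.
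\]
By \eqref{e:counts}, $\eps\tau/23\le\mu\le\eps\tau/2$ and $\E N_i\le\eps/4$.

Let $G_i\sim\N(0,1/2)$ and $G_i^\circ\sim\N(0,1/2-\mu^2)$ be maximally coupled, independently over $i$ and of $(Y,A)$. They differ with probability at most $C\mu^2\le C\eps^2\tau^2\le\eps/4$. Set
\[
T_i=V_i+G_i,\qquad T_i^\circ=\mu y_i+G_i^\circ.
\]
Then $\PP(T_i\ne T_i^\circ)\le\eps/2$. Since $\PP(N_i\ge j)\le1/j!$, we have $\max_iN_i\le\log n$ with high probability. Hence $\max_i|T_i-T_i^\circ|\le\tau\log^2n$ with high probability. Proposition~\ref{p:realize} applies with $\alpha=\mu^2$. Up to vanishing total variation distance, the output is an $(o,\U)$-contaminated sample with $\Sigma=I$ and $\beta^*=\mu v$.

Now run the supposed estimator, and declare a clique if $\|\hat\beta\|_2>\eps\tau/50$. Since $1/23>2/50$, both error probabilities are at most $0.1$ plus a vanishing term. This contradicts (PC).

\medskip
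In case (b), we start from the $n\times d$ matrix in (BPC). This is allowed because $k/\sqrt d\le\sqrt{s/n}\to0$. No cloning is needed, so we take $g=1$, $k_0=\bar k=k$ and $\#J=K$. There are now $nd$ entries, so we truncate at $3\sqrt{\log(nd)}$ in Step~1; the inequality $f_\nu\le2f_0$ still holds for large $n$. The bound on $Kk$ alone makes \eqref{e:H} tend to zero. The only other use of the upper bound on $\eps\tau^2$ was $C\eps^2\tau^2\le\eps/4$, which holds for $\tau\le c\eps^{-1/2}$. The rest is unchanged. \qed

\subsection{Proof of Theorem~\ref{t:ld}}

Let $q=\eps/4$ and $y\sim\N(0,1)$. We first construct $\mu$, $\alpha$ and a variable $V$ that equals $\mu y$ with probability at least $1-\eps/2$.

\medskip
\noindent\emph{Case of $p=2$.} Let $\mu=q\tau$ and $\alpha=\mu^2\le1/4$. Given $y$, let $V=(\mu-\tau)y$ with probability $q$, and $V=\mu y$ otherwise. Then $\E[V\mid y]=0$, and $\E[|V|^j\mid y]\le2q\tau^j|y|^j$ for $j\ge1$.

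\medskip
\noindent\emph{Case of $p=4$.} The uniform law on $\{\pm1/\sqrt5,\pm3/\sqrt5\}$ has first three moments $(0,1,0)$. Its Vandermonde matrix is invertible. So there is $c_0\in(0,1)$ such that every triple within $c_0$ of $(0,1,0)$ in each coordinate is the moment triple of a law on these four points. Put
\[
\alpha=q\tau^2\le\tfrac14,\qquad\mu=c_0q\tau,\qquad q_y=\min\{1,q(1+y^2)\},\qquad\tau_y=\sqrt{\alpha/q_y}\le\tau.
\]
Given $y$, let $V=\mu y$ with probability $1-q_y$. Otherwise let $V=\tau_y\zeta$, where $\zeta$ is supported on the four points and
\[
\E[\zeta^j\mid y]=\mathbf 1\{j=2\}-\frac{(1-q_y)(\mu y)^j}{q_y\tau_y^j},\qquad j=1,2,3.
\]
Such a $\zeta$ exists. Indeed, the fraction vanishes if $q_y=1$. If $q_y<1$, then $\mu|y|\le c_0q_y\tau_y$, so the fraction is at most $c_0$ in absolute value. By construction, the first three moments of $V$ given $y$ are $(0,\alpha,0)$. Also $\E q_y\le\eps/2$ and $|V|\le2\tau$. Hence $\E[|V|^j\mid y]\le\alpha(2\tau)^{j-2}\le q(2\tau)^j$ for $j\ge2$.

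\medskip
\noindent\emph{The mixture.} Choose a uniform $k$-subset $S$ of $\{1,\dots,d\}$ and put $v=\mathbf 1_S/\sqrt k$. Let $(y_i,V_i)$ be independent copies of $(y,V)$, and draw $X_i\sim\N(V_iv,I-\alpha vv^\top)$. This defines $\PP_1$. Property (i) follows from Proposition~\ref{p:realize} with $T_i=V_i+G_i$ and $T_i^\circ=\mu y_i+G_i$, where the $G_i\sim\N(0,1/2-\alpha)$ are independent of the rest.

\medskip
\noindent\emph{Proof of (ii).} We use a standard Hermite calculation; see \citet{KWB} and \citet{MaoWein}. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $G\sim\N(0,1)$ be independent of $(y,V)$. Their generating function gives
\[
c_j(y):=\frac{\E[\mathrm{He}_j(\ip{X_1}v)\mid y_1=y,S]}{\sqrt{j!}}=\frac{\E[(V+\mathrm i\sqrt\alpha\,G)^j\mid y]}{\sqrt{j!}}.
\]
Put $\Lambda_j=\E c_j(y)^2$. Then $\Lambda_0=1$, and $\Lambda_j=0$ for $0<j<p$ by the moment identities above. For $j\ge2$ we have $\alpha^{j/2}\le q\tau^j$ in both cases. Combining this with the moment bounds on $V$, with $\E|G|^j\le j^{j/2}$ and with $j!\ge(j/e)^j$, we get
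\begin{equation}\label{e:Lambda}
\Lambda_j\le q^2(C\tau^2)^j\qquad(j\ge2).
\end{equation}

For a multi-index $a\in\{0,1,\dots\}^d$, let $H_a$ be the corresponding orthonormal Hermite polynomial. The component of $X_i$ orthogonal to $v$ is standard Gaussian and independent of the rest. Hence
\[
\E_1[H_a(X_i)\mid y_i,S]=c_{|a|}(y_i)\sqrt{|a|!/a!}\;v^a.
\]
Expand $f$ in the products $\prod_iH_{a_i}(X_i)$, with coefficients depending on $Y$. The law of $Y$ is the same under $\PP_0$ and $\PP_1$, and $Y$ is independent of $S$. The Cauchy--Schwarz inequality and the multinomial theorem give
\begin{equation}\label{e:adv}
(\E_1f-\E_0f)^2\le\operatorname{Var}_0f\sum_{1\le r\le n^\gamma}\E\ip v{v'}^r\sum_{j_1+\dots+j_n=r}\ \prod_{i=1}^n\Lambda_{j_i},
\end{equation}
where $v'=\mathbf 1_{S'}/\sqrt k$ is an independent copy of $v$.

A nonzero term of the inner sum has $l\le r/p$ positive indices $j_i$. There are at most $n^l$ choices of their positions, and $r$ has at most $2^r$ compositions. Since $nq^2\le\omega^2$ and $\omega\ge1$, \eqref{e:Lambda} bounds the inner sum by $(C\tau^2\omega^{2/p})^r$. The inner sum is zero for $r=1$.

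The overlap $k\ip v{v'}=\#(S\cap S')$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial law. As $k^2\le d$,
\[
\E e^{k\ip v{v'}}\le\left(1+(e-1)k/d\right)^k\le e^2.
\]
Thus $\E\ip v{v'}^r\le e^2r!/k^r\le e^2(n^\gamma/k)^r$ for $r\le n^\gamma$. By \eqref{e:k}, the double sum in \eqref{e:adv} is at most
\[
e^2\sum_{r\ge2}\left(\frac{Cn^\gamma\tau^2\omega^{2/p}}k\right)^r\le e^2\sum_{r\ge2}(Cn^{-\gamma})^r\le Cn^{-2\gamma}.
\]
This proves (ii). \qed

\appendix

\section{Proof of Proposition~\ref{p:clean}}\label{a:clean}

Condition (c3) gives $\Sigma_{jj}\le1$. We show that each statement fails with probability at most $\delta$.

\medskip
\noindent(i) This follows from the Gaussian tail bound and a union bound.

\medskip
\noindent(ii) We use Theorem~3.1 of \citet{KC} in the following form. Let $Z_1,\dots,Z_n$ be i.i.d.\ and centered, with $\E\exp(c|Z_1|^{1/2})\le2$. Then, for $z\ge1$,
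\[
\PP\left(\Big|\frac1n\sum_iZ_i\Big|>C\Big(\sqrt{\frac zn}+\frac{z^2}n\Big)\right)\le2e^{-z}.
\]
This applies to centered products of two or four entries of $X_i^\circ$. Take $z=\log(4d^4/\delta)\le Ct$, and use $n\ge t^3$. A union bound shows that all empirical moments of orders two and four are within $C\lambda$ of their expectations. So $F_2-\|v\|_\Sigma^2$ and $F_4-3\|v\|_\Sigma^4$ are $C\lambda$-small.

Let $\hat\Sigma$ be the empirical second moment matrix. The form $F_2^2-\|v\|_\Sigma^4$ has the coefficient array $\hat\Sigma\otimes\hat\Sigma-\Sigma\otimes\Sigma$. Its entries are at most $C\lambda$ in absolute value, because $\lambda\le1$. The claim for $F_4-3F_2^2$ follows by subtraction.

\medskip
\noindent(iii) Let $f(z)$ be the $\ell_p$ norm of the $2o$ largest absolute entries of $z\in\R^n$. This is a norm, and $f(z)\le\|z\|_2$. For such a norm and a standard Gaussian matrix $G$, Theorem~11.1.5 of \citet{Ver} states that
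\[
\E\sup_{u\in T}|f(Gu)-\E f(Gu)|\le C\,\E\sup_{u\in T}|\ip gu|,
\]
where $g$ is a standard Gaussian vector. Take $T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. The right-hand side is at most $C\sqrt{\log d}$. Since $T$ lies in the Euclidean unit ball, the supremum on the left is a $1$-Lipschitz function of $G$. Gaussian concentration and homogeneity give, with probability at least $1-\delta/2$ and for all $v$,
\[
(nQ_p(v))^{1/p}\le\|v\|_\Sigma\,\E f(g')+C\sqrt t\,\|v\|_1,\qquad g'\sim\N(0,I_n).
\]
Finally,
\[
\E f(g')^p\le2o(2L)^p+n\,\E\left[|g_1'|^p\mathbf 1\{|g_1'|>2L\}\right]\le2o(2L)^p+Cne^{-L^2}\le CoL^p.
\]
We apply this for $p=2$ and $p=4$.

\medskip
\noindent(iv) Let $Z$ be the supremum. Each $D_i(v)$ is a $1$-Lipschitz function of $\ip{X_i^\circ}v$ that vanishes at zero. Let $\epsilon_i$ be independent random signs. For $\theta>0$, symmetrization and the contraction principle \citep[Theorem~4.12]{LT} give
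\[
\E e^{\theta Z}\le\E\exp\left(4\theta x\Big\|\frac1n\sum_i\epsilon_iX_i^\circ\Big\|_\infty\right)\le2d\exp(8\theta^2x^2/n).
\]
Hence $\PP(Z>z)\le2d\exp(-nz^2/(32x^2))$, which proves the claim. \qed

\section{The error without a computational restriction}\label{a:depth}

We adapt the depth argument of \citet{Gao} to our contamination model. Let $\sigma>0$, and let $\tilde\beta$ minimize
\[
\max_{\|v\|_0\le2s}\ \frac1n\sum_{i=1}^n\sgn(y_i-\ip{X_i}\beta)\,\sgn\ip{X_i}v
\]
over $s$-sparse $\beta$. Contamination changes each average by at most $2\eps$, whatever $\U$ is. Sparse halfspaces have VC dimension $O(s\log(ed/s))$. So, with probability at least $1-\delta$, all the clean averages are within
\[
r=C\sqrt{\{s\log(ed/s)+\log(1/\delta)\}/n}
\]
of their expectations. The expectation is zero for $\beta=\beta^*$ and every $v$. For general $\beta$ and $v=\beta^*-\beta$, it equals $(2/\pi)\arctan(\|\beta-\beta^*\|_\Sigma/\sigma)$. Comparing $\tilde\beta$ with $\beta^*$ gives
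\[
\arctan\left(\|\tilde\beta-\beta^*\|_\Sigma/\sigma\right)\le\pi(2\eps+r).
\]
Thus $\|\tilde\beta-\beta^*\|_\Sigma\le C\sigma(\eps+r)$ whenever $2\eps+r\le1/4$. This bound does not depend on $\U$, so the term $\eps\Gamma_p$ is a purely computational cost.

\end{document}
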